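# MAXIMAL CONVEX PROCESSES AND BORWEIN'S LAGRANGE MULTIPLIER THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract.

We give a short proof of Borwein's Lagrange multiplier and sandwich theorems for convex relations, under his semi-continuity hypotheses and with the range ordered by a pointed, normal, order complete cone. No form of the Hahn–Banach theorem is assumed. The multiplier is read off from the largest subspace of a maximal convex cone.

## Introduction.

Borwein [1, Theorems 3.1 and 3.2] obtained set-valued forms of the Lagrange multiplier and sandwich theorems by building a sublinear operator and applying the vector-valued Hahn–Banach theorem [2]. Related separation and extension results appear in [3] and [6], and Zălinescu [10] gives a direct proof of the algebraic extension theorem for convex multifunctions.

This note proves Borwein's two theorems, in their original generality, from Zorn's lemma. We need neither sublinear operators nor partially defined linear maps. Instead we enlarge the relation until it is maximal, and find that it then contains the graph of the operator we want.

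The idea has scalar antecedents in the proof of the Hahn–Banach theorem by cones in Kelley and Namioka [4, §3] and in the proof by minimal sublinear functionals of König [5] and Simons [7] (see [8, Lemma 3] for these attributions). The reductions in Section 3 follow [1]. Our contribution is the proof of Proposition 2.1, which we have not found in the literature for a vector-valued range. Section 4 compares it with the earlier methods.

## 1.

Throughout, $X=X_1\times X_2$, $Y$ and $Z$ are real topological vector spaces. The space $Y$ is ordered by a convex cone $S$, so that $y\ge y'$ means $y-y'\in S$. As in [1], we make three standing assumptions.

- $S$ is *pointed*: $S\cap -S=\{0\}$.
- $S$ is *order complete*: each non-empty subset of $Y$ with a lower bound has an infimum.
- $S$ is *normal*: zero has a base of neighbourhoods $V$ satisfying

$$(V-S)\cap(S-V)\subset V. \tag{1.1}$$

An inequality involving sets is understood to hold for all of their members.

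We identify a *relation* $K\colon Z\to Y$ with its graph in $Z\times Y$, and write

$$K(z)=\{y\mid (z,y)\in K\},\qquad K(U)=\bigcup_{z\in U}K(z),\qquad K^{-1}(N)=\{z\mid K(z)\cap N\ne\emptyset\}.$$

The *domain* of $K$ is $K^{-1}(Y)$. The relation is *convex* if it is a convex set, and is a *convex process* if it is a convex cone containing the origin. We call a convex process $C\colon Z\to Y$ *admissible* if

$$C(0)\subset S. \tag{1.2}$$

A relation $K$ is *lower semi-continuous at the point* $(z_0,y_0)\in K$ if $K^{-1}(N)$ is a neighbourhood of $z_0$ for each neighbourhood $N$ of $y_0$. It is *lower semi-continuous at* $z_0$ if $K(z_0)$ is non-empty and this holds for every $y_0\in K(z_0)$.

A relation $H$ with values in $Z$ is *open at zero* if $H^{-1}$ is lower semi-continuous at zero. In that case $H(U)$ is a neighbourhood of zero whenever $U$ is a neighbourhood of a point of $H^{-1}(0)$.

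## 2. Linear minorants of convex relations.

The first proposition is purely algebraic. It may help to read a point $(z,y)$ of a relation as the demand $Tz\le y$ on an unknown operator $T$. We impose as many demands as (1.2) allows.

**PROPOSITION 2.1.** *Let $C\colon Z\to Y$ be an admissible convex process with domain $Z$. Then some linear operator $T\colon Z\to Y$ satisfies $Tz\le C(z)$ for all $z$ in $Z$.*

PROOF. The union of a chain of admissible processes is admissible. By Zorn's lemma, $C$ lies in a maximal admissible process $M$.

Fix $z$ in $Z$. The sets $M(z)$ and $M(-z)$ are non-empty, and $M(z)+M(-z)\subset M(0)\subset S$. Hence $b=\inf M(z)$ exists and

$$M(z)\ge b,\qquad M(-z)\ge -b. \tag{2.1}$$

Since $M$ is a cone and $M(0)\ge0$, it follows that

$$M(tz)-tb\subset S\qquad\text{for every real } t. \tag{2.2}$$

The union of the sets in (2.2) is the value at zero of the convex process $M+\mathbb R(z,b)$. That process is therefore admissible, and by maximality $M$ contains both $(z,b)$ and $-(z,b)$.

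Thus the linear subspace $L=M\cap -M$ has a point $(z,\inf M(z))$ over every $z$. Since $L(0)\subset S\cap-S=\{0\}$, it is the graph of a linear operator $T$. Finally, $Tz=\inf M(z)\le C(z)$. ∎

The next observation is the case of [1, Proposition 2.1(a)] that we need.

**PROPOSITION 2.2.** *A convex relation $K\colon Z\to Y$ which is lower semi-continuous at one point $(0,y_0)$ is lower semi-continuous at zero.*

PROOF. Let $N$ be an open neighbourhood of a point $y_1\in K(0)$. For small $t\in(0,1)$ the open set

$$N_0=\{y\mid (1-t)y_1+ty\in N\}$$

contains $y_0$. By convexity, $K^{-1}(N)$ contains $tK^{-1}(N_0)$, which is a neighbourhood of zero. ∎

**PROPOSITION 2.3.** *Let $K\colon Z\to Y$ be convex and lower semi-continuous at a point $(0,y_0)$, and let $K(0)\ge\mu$. Then some continuous linear operator $T\colon Z\to Y$ satisfies*

$$\mu+Tz\le K(z)\qquad\text{for all } z\in Z. \tag{2.3}$$

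PROOF. Since $K$ is convex and $K(0)\ge\mu$, the relation

$$C=\{t(z,y-\mu)\mid t\ge0,\ (z,y)\in K\}$$

is an admissible convex process. It contains $K-(0,\mu)$, so it is lower semi-continuous at $(0,y_0-\mu)$ and hence, by Proposition 2.2, at $(0,0)$. In particular its domain is an absorbing cone, and so is all of $Z$. Proposition 2.1 gives a linear $T$ with $Tz\le C(z)$ for all $z$, and (2.3) follows.

Let $V$ be a neighbourhood of zero satisfying (1.1). Then $U=C^{-1}(V)$ is a neighbourhood of zero and $T(U)\subset V-S$. Consequently

$$T(U\cap-U)\subset(V-S)\cap(S-V)\subset V,$$

and $T$ is continuous. ∎

## 3. The multiplier and sandwich theorems.

Given relations $F\colon X\to Y$ and $H\colon X\to Z$, the *perturbation relation* $K=FH^{-1}$ is

$$K=\{(z,y)\mid z\in H(x)\text{ and }y\in F(x)\text{ for some }x\in X\}. \tag{3.1}$$

Thus $K(0)$ is the set of feasible values of the program

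$$\text{(P)}\qquad \inf\{F(x)\mid 0\in H(x)\}.$$

**THEOREM 3.1.** (Lagrange Multipliers [1]) *Let $\mu\in Y$ be the value of* (P), *or any other lower bound for $K(0)$.*

(a) *If $K$ is convex and lower semi-continuous at zero, then some continuous linear operator $T\colon Z\to Y$ satisfies*

$$F(x)+TH(x)\ge\mu\qquad\text{for all }x\in X. \tag{3.2}$$

(b) *The hypotheses of* (a) *hold if $F$ and $H$ are convex and there is a point $(a_1,a_2)\in H^{-1}(0)$ such that*

(i) *$H(\cdot,a_2)$ is open at zero,*

(ii) *$F(\cdot,a_2)$ is lower semi-continuous at $a_1$.*

PROOF. (a) Let $T$ be the negative of the operator given by Proposition 2.3. If $z\in H(x)$ and $y\in F(x)$, then $y\in K(z)$, so $y+Tz\ge\mu$.

(b) The relation $K$ is convex, being a projection of the convex set $\{(x,z,y)\mid z\in H(x),\ y\in F(x)\}$.

Choose $y_0\in F(a_1,a_2)\subset K(0)$, and let $N$ be a neighbourhood of $y_0$. By (ii), the set $U=\{u\mid F(u,a_2)\cap N\neq\emptyset\}$ is a neighbourhood of $a_1$. By (i), $H(U\times\{a_2\})$ is a neighbourhood of zero, and by (3.1) it lies in $K^{-1}(N)$. So $K$ is lower semi-continuous at $(0,y_0)$, and Proposition 2.2 completes the proof. ∎

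**THEOREM 3.2.** (Sandwich Theorem [1]) *Let $H_1,H_2\colon X\to Y$ be convex relations with $H_1(x)\ge H_2(x)$ for all $x$. Suppose that for some $(a_1,a_2)\in X$*

(i) *$H_1(\cdot,a_2)$ is lower semi-continuous at $a_1$,*

(ii) *$H_2(a_1,\cdot)$ is lower semi-continuous at $a_2$.*

*Then there are a continuous linear operator $T\colon X\to Y$ and a point $b\in Y$ such that*

$$H_1(x)\ge Tx-b\ge H_2(x)\qquad\text{for all }x\in X. \tag{3.3}$$

PROOF. Let

$$K=\{(x-x',y-y')\mid (x,y)\in H_1,\ (x',y')\in H_2\}.$$

This relation is convex, and $K(0)\ge0$.

Choose $y_i\in H_i(a_1,a_2)$ for $i=1,2$. Given a neighbourhood $N$ of $y_1-y_2$, take neighbourhoods $N_i$ of $y_i$ with $N_1-N_2\subset N$. By (i) and (ii), for all $(u,v)$ near zero, $H_1(a_1+u,a_2)$ meets $N_1$ and $H_2(a_1,a_2-v)$ meets $N_2$. Then $K(u,v)$ meets $N$. So $K$ is lower semi-continuous at $(0,y_1-y_2)$.

Proposition 2.3, with $Z=X$ and $\mu=0$, gives a continuous linear $T$ with $T(x-x')\le y-y'$, that is,

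$$Tx-y\le Tx'-y'\qquad\text{for all }(x,y)\in H_1,\ (x',y')\in H_2.$$

The infimum $b$ of the right-hand sides therefore exists and lies between the two sides. This is (3.3). ∎

## 4. Relation to other proofs.

The extension theorem quoted in [1] is a by-product of the argument.

**COROLLARY 4.1.** (Hahn–Banach–Kantorovich) *Let $p\colon Z\to Y$ be sublinear, and let $T_0\colon Z_0\to Y$ be linear on a subspace $Z_0$, with $T_0\le p$ there. Then $T_0$ has a linear extension $T\le p$ on $Z$.*

PROOF. The convex process $C=\{(z+m,\,y+T_0m)\mid y\ge p(z),\ m\in Z_0\}$ has domain $Z$. It is admissible because $p(-m)+T_0m\ge0$ for $m\in Z_0$. Proposition 2.1 gives a linear $T$ with $T\le p$ on $Z$ and $T\le T_0$ on $Z_0$. Applying the last inequality to $m$ and $-m$ gives $T=T_0$ on $Z_0$. ∎

We now indicate what is saved over the established methods.

*Reduction to a sublinear operator.* In [1] one shows that $k(z)=\inf C(z)$ exists and is sublinear. One then proves that $k$ is continuous, by a criterion for convex operators, and invokes Corollary 4.1, whose proof is an additional cost. Here the infimum is taken after the process has been made maximal. It is then linear because its graph is $M\cap-M$, and no further theorem is needed.

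*Successive extension.* One can avoid $k$ by applying the classical method directly to $K$. This requires ordering the partially defined linear minorants $T_0\colon Z_0\to Y$ and gluing them along chains. For a new direction $e$ one must then establish

$$\frac{\mu+T_0m'-y'}{t}\le\frac{y-\mu-T_0m}{s} \tag{4.1}$$

for all $m,m'\in Z_0$, $s,t>0$, $y\in K(m+se)$ and $y'\in K(m'-te)$. After that one defines the extension on $Z_0\oplus\mathbb Re$ and checks that it is a linear minorant.

Our choice of $b$ in (2.1) is the classical choice of an intermediate value, which goes back to Helly, Hahn and Banach. But all earlier choices have already been absorbed into $M$. So (4.1) shrinks to $M(z)+M(-z)\subset S$, and there is no partial map to construct or extend.

*Minimal sublinear operators.* The method of [5] and [7] also avoids partial maps, and Proposition 2.1 may be viewed as its geometric counterpart. To obtain Theorem 3.1 by that method, one verifies existence and sublinearity for three infima: the operator $k$, the pointwise infimum of a chain, and the auxiliary operator

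$$z\mapsto\inf_{t\ge0}\,[\,p(z+ta)-tp(a)\,].$$

Here these become the statements that the cone generated by a convex set, the union of a chain of convex cones, and the sum of a convex cone and a line are convex cones.

*Half-spaces.* In the scalar cone argument of [4] the extremal cone is a half-space. This fails for a partially ordered range: if $Z=\{0\}$ and $Y=\mathbb R^2$ with its usual order, the maximal admissible process is the positive quadrant. What survives is that $M$ contains a line over each non-zero direction of $Z$, and that is all we use.

## 5. Concluding remarks.

In the proof of Theorem 3.1 each assumption on $S$ is used once. Order completeness supplies $b$, pointedness makes $M\cap-M$ a graph, and normality makes $T$ continuous. No property of infima beyond their definition is needed. Some appeal to completeness is unavoidable, since the Hahn–Banach extension property implies the least upper bound property [9].
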